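\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\hs}{\hat s}
\newcommand{\hS}{\hat S}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{False discovery rate of the SLOPE pattern\\ when the design matrix is orthogonal}
\author{Claude}
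\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SLOPE reports the signs of the regression coefficients, their clusters and the order of the clusters. Its known false discovery guarantees cover only the support. We determine the worst-case false discovery rate of the whole pattern in the orthogonal design, for every dimension $p$ and every tuning vector $\lambda$. Up to absolute constants and an additive term $1/p$, it equals $K(\lambda)/p$ for an explicit index $K(\lambda)$. The Benjamini--Hochberg weights do not control this rate. We give weights which do, with no assumption on the signal, and show that they cannot be substantially reduced. They keep the sharp minimax risk, and they recover almost all of the pattern at the information-theoretic threshold. For the clusters inside a sparse support we prove that one run of a minimax SLOPE cannot work, while a second run controls false splits conditionally on the selection. For separated clusters, least squares refitting then has an error of smaller order than that of least squares on the true support.
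\end{abstract}

\section{Introduction}
\subsection{Introduction and motivations}
Consider the linear model $Y=X\beta+\varepsilon$ with a deterministic matrix $X\in\R^{n\times p}$ and noise $\varepsilon\sim N(0,\sigma^2I_n)$, where $\sigma$ is known. Given $\Lambda_1\ge\dots\ge\Lambda_p\ge0$ with $\Lambda_1>0$, the Sorted $\ell_1$ Penalized Estimator (SLOPE \cite{slope,zeng}) minimizes
\[
\tfrac12\|Y-Xv\|_2^2+J_\Lambda(v),\qquad J_\Lambda(v)=\sum_{i=1}^p\Lambda_i|v|_{(i)},
\]
where $|v|_{(1)}\ge\dots\ge|v|_{(p)}$. Constant weights give LASSO \cite{lasso}, and an arithmetic sequence gives OSCAR \cite{oscar}.

We work with the orthogonal design $X'X=nI_p$. We measure $\beta$ in units of $\sigma/\sqrt n$, write $y$ for the least squares estimator in these units, and put $\lambda=\Lambda/(\sigma\sqrt n)$. The model and the SLOPE estimator $b$ become
\begin{equation}\label{eq:model}
y=\beta+Z,\quad Z\sim N(0,I_p),\qquad b=\operatorname*{arg\,min}_{v\in\R^p}\Big[\tfrac12\|y-v\|_2^2+J_\lambda(v)\Big].
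\end{equation}

\begin{definition}[SLOPE pattern \cite{geom}]
Two vectors $v,v'\in\R^p$ have the same pattern if $\sign v_i=\sign v'_i$ and $\sign(|v_i|-|v_j|)=\sign(|v_i'|-|v_j'|)$ for all $i,j$. A cluster of $v$ is a maximal set of indices on which $|v_i|$ is constant.
\end{definition}

The theory of SLOPE has developed along two lines. The first uses the Benjamini--Hochberg (BH) weights $\lambda_i=\Phi^{-1}(1-qi/(2p))$. With them SLOPE controls the false discovery rate (FDR) of the support for every $\beta$ \cite{slope}, and it is sharply minimax for sparse estimation \cite{su}. Asymptotic FDR results for other designs are given in \cite{kos,weak}.

The second line concerns the pattern. Skalski, Graczyk, Ko\l{}odziejek and Wilczy\'nski \cite{source} proved that in the orthogonal design, for fixed $p$ and $\beta$, the pattern is recovered almost surely as $n\to\infty$. Their simulations show that refitting on the estimated clusters greatly improves denoising. Exact recovery for other designs and penalties is studied in \cite{modrec,gauge,unveil}, and for high-dimensional precision matrices in \cite{atomic}. These consistency results need distinct coefficients to be well separated, which a user cannot verify. They do not say how much of a reported pattern is true for an arbitrary signal. This is the question we answer.

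We call the $p^2$ linear forms $v_i$, $v_i+v_j$ and $v_i-v_j$ ($i<j$) \emph{contrasts}. Two vectors have the same pattern if and only if every contrast has the same sign on both. A pattern is thus a list of $p^2$ decisions, and the usual directional FDR applies to it.

\begin{definition}[FDR of the pattern]
A contrast $\alpha$ is a discovery if $\alpha(b)\ne0$. The discovery is false if $\sign\alpha(b)\ne\sign\alpha(\beta)$. Let $R(b)$ be the number of discoveries and $V$ the number of false ones. We put
\[
\FDP(\lambda)=\frac{V}{\max\{R(b),1\}},\qquad \FDR(\lambda,\beta)=\E\,\FDP(\lambda).
\]
\end{definition}

\begin{example}
For $\beta=(3,3,0)$ the estimate $b=(2.5,2,0)$ makes eight discoveries. Only $b_1-b_2>0$ is false.
\end{example}

False selections, wrong signs, wrong orderings and splits of true clusters all produce false discoveries. If $v$ has $s$ nonzero entries, then at least $s(s+1)/2+2s(p-s)$ contrasts are nonzero on $v$, and
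\begin{equation}\label{eq:R}
ps/2\le R(v)\le 2ps .
\end{equation}

Our main result, Theorem~\ref{thm:main}, states that for all $p$ and $\lambda$
\[
\frac{cK(\lambda)-1}{p}\ \le\ \sup_{\beta\in\R^p}\FDR(\lambda,\beta)\ \le\ \frac{CK(\lambda)}{p},
\]
where $c,C>0$ are absolute constants and $K(\lambda)$ is computed directly from the weights. It follows that the smallest weights giving a small level $q\ge1/p$ are $\lambda_i=\sqrt{2\log(p/i)}+\Theta(1/q)$ for $i\le p/4$. At a fixed level, extending the guarantee from the support to the pattern therefore costs only an additive constant in the weights. We do not optimize absolute constants, so the results identify the right weights but not their best numerical calibration.

The directional FDR of pairwise comparisons was advocated in \cite{wjt}; see \cite{liu} for asymptotic control by the BH procedure. Test-based procedures of this kind return a list of comparisons, which need not form a partition into ordered groups. False discoveries for partitions and partial rankings are defined in \cite{poset}, and \cite{conformal} controls an FDR for predicted orderings. Ordered groups with an empirical Bayes error criterion are built in \cite{kline}. In the literature on merging factor levels, the proportion of false splits serves as a simulation criterion \cite{dmr}. We know of no earlier finite-sample FDR bound for the clusters of SLOPE, and of no earlier description of its worst-case error rate for all tuning vectors.

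\subsection{Outline of the paper}
In Section~\ref{sec:level} we prove a deterministic bound on the number of pairs that a sorted penalty orders incorrectly. Section~\ref{sec:orth} contains the main theorem and the optimal weights, with their risk and power. In Section~\ref{sec:asym} we find the threshold for recovering almost all of the pattern. We also show there that every minimax tuning breaks up some cluster of a sparse signal. Section~\ref{sec:appl} removes this obstacle by a second run, and proves a denoising gain of the kind observed in \cite{source}. The lemmas of Section~\ref{sec:tech} are proved in the Appendix.

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line. We write $[m]=\{1,\dots,m\}$ and $\av_Bx=|B|^{-1}\sum_{i\in B}x_i$. The support of $b$ is $\hS$, its elements are called selected, and $\hs=|\hS|$. Let $\psi(t)=\sqrt{2\log t}$ for $t\ge1$ and $\psi(t)=0$ for $0<t<1$. For $t,t',k>0$ we use the elementary bounds
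\[
\psi(tt')\le\psi(t)+\psi(t'),\quad t\psi(1/t)\le1,\quad \sum_{a\ge1}\psi(k/a)\le k\sqrt{\pi/2},\quad \sum_{a\ge1}\psi(k/a)^2\le2k .
\]
Permutations and sign changes of the coordinates do not affect our problem. In proofs we may therefore assume $\beta_1\ge\dots\ge\beta_p\ge0$.

\section{Approach by level sets}\label{sec:level}
\subsection{Technical results}\label{sec:tech}
It is convenient to remove the absolute values from the penalty. For a nonincreasing $\mu\in\R^N$ and $x\in\R^N$ let
\[
\prox_\mu(x)=\operatorname*{arg\,min}_{v\in\R^N}\Big[\tfrac12\|x-v\|_2^2+\sum_{a=1}^N\mu_av_{(a)}\Big],
\]
where $v_{(1)}\ge\dots\ge v_{(N)}$. For $r<m$ put
\[
\bar\mu_{r,m}=\frac{\mu_{r+1}+\dots+\mu_m}{m-r},\qquad G_\mu(r,m)=\mu_r-\bar\mu_{r,m}.
\]
For $v\in\R^p$ let $v^\pm=(v_1,\dots,v_p,-v_p,\dots,-v_1)\in\R^{2p}$. A \emph{level set} of $u$ is a set of the form $\{i:u_i>\gamma\}$. The first lemma restates the known optimality conditions, cf.\ \cite{slope,geom,source}.

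\begin{lemma}\label{lem:level}
Let $u=\prox_\mu(x)$ and $\pi=x-u$. Then $\pi$ lies in the convex hull of the permutations of $\mu$. Suppose that $L=\{i:u_i>\gamma\}$ has $r$ elements. Then $\sum_{i\in L}\pi_i=\mu_1+\dots+\mu_r$, and for nonempty $B\subset L$, $B'\subset L^c$ we have $\av_B\pi\ge\bar\mu_{r-|B|,r}$ and $\av_{B'}\pi\le\bar\mu_{r,r+|B'|}$. Consequently
\begin{equation}\label{eq:cut}
\av_Bx>\gamma+\bar\mu_{r-|B|,r},\qquad \av_{B'}x\le\gamma+\bar\mu_{r,r+|B'|}.
\end{equation}
Moreover, the estimator \eqref{eq:model} satisfies $b^\pm=\prox_{\lambda^\pm}(y^\pm)$.
\end{lemma}

Applied to SLOPE with $\gamma=0$, the lemma gives $\|y-b\|_\infty\le\lambda_1$, $|b_i|\le|y_i|$, $\sign b_i=\sign y_i$ on $\hS$, and
\begin{equation}\label{eq:sel}
\av_B|y|>\bar\lambda_{\hs-|B|,\hs}\quad(B\subset\hS),\qquad \av_{B'}|y|\le\bar\lambda_{\hs,\hs+|B'|}\quad(B'\subset\hS^c).
\end{equation}
We note one consequence:
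\begin{equation}\label{eq:rule}
\text{if at least $h$ indices satisfy $|y_i|>\bar\lambda_{0,h}$, then all such indices are selected.}
\end{equation}
Indeed, if $d\ge1$ of them were not, then $\hs+d\ge h$. By \eqref{eq:sel} their average would be at most $\bar\lambda_{\hs,\hs+d}\le\bar\lambda_{0,\hs+d}\le\bar\lambda_{0,h}$.

\begin{definition}[Resolution of a tuning vector]
For a nonincreasing $\mu\in\R^N$ let
\begin{align*}
K_1(\mu)&=\max_{s\le N}\ \frac1s\,\#\{(a,a')\in[s]^2:|\mu_a-\mu_{a'}|\le1\},\\
K_2(\mu)&=\max\{m\le N:\ G_\mu(r,m)<\psi(m/r)\text{ for some }1\le r\le m/2\},
\end{align*}
with $\max\emptyset=0$. The resolution of $\mu$ is $K(\mu)=\max\{K_1(\mu),K_2(\mu)\}\in[1,N]$.
\end{definition}

The two terms describe two ways of breaking a true cluster. If its weights are within one noise unit of each other, a fixed fraction of its pairs is split; this is measured by $K_1$. Also, the $r$ largest of $m$ noise values, which are of size about $\psi(m/r)$, may detach from the rest; this is measured by $K_2$.

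We say that $\mu$ \emph{has margin $\kappa$} if
\begin{equation}\label{eq:margin}
G_\mu(s,m)\ge\psi(m/s)+m/\kappa\quad\text{whenever } s\ge1,\ \max\{4s,\kappa\}\le m\le N.
\end{equation}
For a real $k>0$, we say that $\mu$ is \emph{$k$-steep} if $\mu_a-\psi(k/a)+a/k$ is nonincreasing in $a$. In that case $\mu_a-\mu_{a+1}\ge1/k$.

\begin{lemma}\label{lem:weights}
\begin{enumerate}[label=(\alph*)]
\item Let $2\le m\le N$ and $m'=\lceil m/2\rceil$. The numbers $G_\mu(r,m)$ for $1\le r\le m'$, and $\bar\mu_{r,m'}-\bar\mu_{r,m}$ for $r<m'$, are at least $m/(24K_1(\mu))-1/2$.
\item We have $K_1(\lambda^\pm)\le4K_1(\lambda)$, and $\lambda^\pm$ has margin $400K(\lambda)$.
\item A $k$-steep vector has margin $10k$.
\end{enumerate}
\end{lemma}

The noise enters through two numbers. For $z\in\R^N$ let $W(z)$ be the smallest $W\ge1$ such that
\begin{equation}\label{eq:W}
\av_B|z|\le\psi(m/|B|)+W\quad\text{for all $m$ and all nonempty }B\subset[m]\cap[N].
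\end{equation}
Call an interval $I$ of integers \emph{noisy} if $\av_I|z|>4$, and let
\[
H(z)=\max_{m\le N}\frac1m\,\#\{\text{noisy intervals contained in }[m]\}.
\]
We call a random vector $Z$ \emph{sub-Gaussian} if $\E e^{v'Z}\le e^{\|v\|_2^2/2}$ for all $v$. Its coordinates may be dependent.

\begin{lemma}\label{lem:noise}
\begin{enumerate}[label=(\alph*)]
\item If $Z$ is sub-Gaussian, then $\E W(Z)\le C$ and $\E W(Z^\pm)\le C$.
\item If $Z\sim N(0,I_p)$, then $\E H(Z^\pm)\le C$.
\item There is an absolute $C_0\ge1$ such that, for all integers $h\ge2r\ge2$, with probability at least $3/4$ at least $r$ of $h$ independent $N(0,1)$ variables exceed $\psi(h/r)-C_0$.
\end{enumerate}
\end{lemma}

\subsection{Counting false pairs}
Let $x=\theta+z\in\R^N$ with $\theta_1\ge\dots\ge\theta_N$, and let $u=\prox_\mu(x)$. We call $(i,j)$ a \emph{false pair} if $u_i>u_j$ and $\theta_i\le\theta_j$. For a level set $L$ of $u$, let $F(L)$ be the number of false pairs with $i\in L$. To control a false discovery proportion we need a bound proportional to $|L|$, however small $L$ is and although $L$ favours large noise values.

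\begin{proposition}\label{prop:count}
Let $L$ be a level set of $u$ with $s\ge1$ elements.
\begin{enumerate}[label=(\alph*)]
\item If $\mu$ has margin $\kappa$, then $F(L)\le Cs\,(\kappa W(z)+K_1(\mu)+H(z))$.
\item If $\mu$ is $k$-steep, then $F(L)\le Csk\,W(z)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $W=W(z)$ and $n(i)=\#\{j:\theta_j\ge\theta_i\}$. Both members of a false pair $(i,j)$ belong to $[n(i)]$. Call a false pair with $i\in L$ \emph{far} if $n(i)\ge4s$, and \emph{near} otherwise.

\smallskip\noindent\emph{Step 1: far pairs.} Suppose that $\mu$ has margin $\kappa$. Take an integer $m\ge\max\{4s,6\kappa W\}$ such that $B=\{i\in L:m\le n(i)<2m\}$ is nonempty. Choose $B'\subset[m]\setminus L$ with $m-s$ elements. Then $\theta_i\le\theta_j$ for all $i\in B$, $j\in B'$. By \eqref{eq:cut} and \eqref{eq:W},
\begin{align*}
G_\mu(s,m)\le\av_B|z|+\av_{B'}|z|&\le\psi(2m/|B|)+\psi(4/3)+2W\\
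&\le\psi(m/s)+\psi(2s/|B|)+3W.
\end{align*}
The term $\psi(m/s)$ cancels against \eqref{eq:margin}. Hence $\psi(2s/|B|)\ge m/(2\kappa)$, that is, $|B|\le2s\exp(-m^2/(8\kappa^2))$.

Apply this to $m_j=2^jm_0$, where $m_0=\lceil\max\{4s,6\kappa W\}\rceil$. An index with $4s\le n(i)<m_0$ has $n(i)<6\kappa W$. So the number of far pairs is at most
\[
\sum_{i\in L:\,n(i)\ge4s}n(i)\le6\kappa Ws+4s\sum_{j\ge0}m_je^{-m_j^2/(8\kappa^2)}\le C\kappa Ws .
\]
In case (b) we may take $\kappa=10k$ by Lemma~\ref{lem:weights}(c).

Both members of a near pair lie in $[4s]$. We charge each near pair to its member with the larger value of $|z|$, breaking ties arbitrarily.

\smallskip\noindent\emph{Step 2: near pairs in case (b).} Suppose that $h\ge1$ pairs $(i,j)$ are charged to their first member $i$. Each satisfies $x_i-x_j\le z_i-z_j\le2|z_i|$. Apply \eqref{eq:cut} to the level set $\{l:u_l\ge u_i\}$, of size $r$, say. It gives $2|z_i|\ge G_\mu(r,r+h)\ge h/(2k)$. The same bound holds for pairs charged to their second member. Thus there are at most $8k\sum_{i\le\min\{4s,N\}}|z_i|\le32ksW$ near pairs. This proves (b).

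\smallskip\noindent\emph{Step 3: a near pair forces many close weights.} Let $T=L\cup([4s]\cap[N])$ and $M=|T|\le5s$. Give the elements of $T$ the ranks $1,\dots,M$ in decreasing order of $x$. For $a\in[M]$ define the local density of the weights,
\[
D(a)=\sup_{\tau\ge1}\ \tau^{-1}\#\{a'\in[M]:|\mu_{a'}-\mu_a|\le\tau\}.
\]
For an integer $l$ let $f_l$ be the number of $a\in[M]$ with $\lfloor\mu_a\rfloor=l$. Let $f^*$ be the centred Hardy--Littlewood maximal function of $f$. Then $D(a)\le5f^*_{\lfloor\mu_a\rfloor}$, and the maximal inequality $\|f^*\|_2\le C\|f\|_2$ of \cite{hl} gives
\begin{equation}\label{eq:D}
\sum_{a\le M}D(a)\le5\sum_lf_lf_l^*\le C\sum_lf_l^2\le CK_1(\mu)s.
\end{equation}

To a near pair $(i,j)$ attach the interval $I$ of integers with endpoints $i$ and $j$. At most $4sH(z)$ near pairs have a noisy interval, and from now on we discard them.

Fix a remaining pair and put $g=8+\max\{|z_i|,|z_j|\}$. Write the level set $L'=\{l:u_l\ge u_i\}\subset L$ as $\{l:u_l>\gamma\}$, and put $r=|L'|$, $t=\gamma+\mu_r$. By \eqref{eq:cut}, $x_l>t$ on $L'$ and $x_l\le t$ outside $L'$. In particular $x_j\le t<x_i$. Every $l\in I$ satisfies $\theta_i\le\theta_l\le\theta_j$, so
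\[
t-|z_i|-|z_l|\le x_l\le t+|z_j|+|z_l|.
\]
Since $I$ is not noisy, at least half of its elements have $|z_l|\le8$, and hence $|x_l-t|\le g$.

Let $I'$ be the set of ranks of all $l\in T$ with $|x_l-t|\le g$. It is an interval $\{r-h+1,\dots,r+h'\}$ with $h,h'\ge0$. Apply \eqref{eq:cut} to its $h$ elements in $L'$ and its $h'$ elements outside $L'$. This gives $\sum_{a\in I'}|\mu_a-\mu_r|\le g|I'|$. So at least half of the $a\in I'$ satisfy $|\mu_a-\mu_r|\le2g$, and these have $D(a)\ge|I'|/(8g)$. We have shown:
\begin{enumerate}[label=(\roman*)]
\item at least half of the elements of $I$ have their rank in $I'$;
\item at least half of the $a\in I'$ satisfy $D(a)\ge|I|/(16g)$.
\end{enumerate}

\noindent\emph{Step 4: summation.} For each charged index $l$ choose a pair charged to it with the longest interval. Denote the associated objects by $I_l$, $I_l'$ and $g_l=8+|z_l|$. At most $2|I_l|$ pairs are charged to $l$. For $v>0$ let
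\[
Q_v=\{l:|I_l|>16vg_l\},\qquad \nu(v)=\#\{a\in[M]:D(a)>v\}.
\]
A finite family of intervals has a subfamily with the same union which covers no point more than twice. By (ii), the set $E_v=\bigcup_{l\in Q_v}I'_l$ therefore has at most $4\nu(v)$ elements. By (i), for $l\in Q_v$,
\[
\sum_{l'\in I_l}(8+|z_{l'}|)\le12|I_l|\le24\,\#\{l'\in I_l:\text{the rank of $l'$ is in }E_v\}.
\]
Now apply the covering property to the intervals $I_l\ni l$. We obtain
\[
\sum_{l\in Q_v}g_l\le48|E_v|\le192\,\nu(v).
\]
Integration over $v>0$ gives $\frac1{16}\sum_l|I_l|\le192\sum_aD(a)$. Together with \eqref{eq:D} this proves (a).
\end{proof}

Step 2 is in the spirit of the Diaconis--Graham comparison of inversions with displacements \cite{dg}. Steps 3 and 4 replace it when the gaps between the weights have no lower bound.

\section{False discoveries of SLOPE in the orthogonal design}\label{sec:orth}
\subsection{Arbitrary tuning vectors}

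\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that in the model \eqref{eq:model}, for every $p$ and every tuning vector $\lambda$,
\[
\frac{cK(\lambda)-1}{p}\ \le\ \sup_{\beta\in\R^p}\FDR(\lambda,\beta)\ \le\ \frac{CK(\lambda)}{p}.
\]
Moreover, for every $\beta$ there is a random variable $U$, whose law depends only on $p$, such that $\E U\le C$ and
\[
\FDP(\lambda)\le U\,\frac{K(\lambda)}p\quad\text{simultaneously for all }\lambda .
\]
\end{theorem}

By the last statement, the weights may be chosen from the data in any way. The FDR is at most $q$ as long as the chosen vector satisfies $K(\lambda)\le qp/C$.

\begin{proof}[Proof of the upper bound]
Take $\theta=\beta^\pm$, $z=Z^\pm$ and $\mu=\lambda^\pm$, so that $u=b^\pm$. The level set $L=\{i:u_i>0\}$ has $\hs$ elements, and we may assume $\hs\ge1$.

Up to a nonzero factor, each contrast of $b$ is a difference of two coordinates of $u$. Hence a false discovery gives a false pair $(i,j)$, and the mirror image $(2p+1-j,2p+1-i)$ is false as well. Since $u_i>u_j$, one of these two pairs has its first member in $L$. Distinct contrasts give distinct pairs, so $V\le F(L)$. By \eqref{eq:R}, Lemma~\ref{lem:weights}(b) and Proposition~\ref{prop:count}(a),
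\[
\FDP(\lambda)\le\frac{2F(L)}{p\hs}\le C\big(W(Z^\pm)+H(Z^\pm)\big)\frac{K(\lambda)}p .
\]
Lemma~\ref{lem:noise} bounds the expectation of the random factor.
\end{proof}

\begin{proof}[Proof of the lower bound]
Write $K_1=K_1(\lambda)$, $K_2=K_2(\lambda)$ and $q^*=\sup_\beta\FDR(\lambda,\beta)$. Below, some coefficients are called \emph{large}. This means that their distinct values, and the gaps between them, tend to infinity with $p$ and $\lambda$ fixed. Since $\|y-b\|_\infty\le\lambda_1$, with probability tending to one they are selected, and $b$ preserves all strict inequalities involving them. We work on this event, which does not affect a lower bound for $q^*$.

Let $p_0$ be the number of zeros of $\beta$, and $V_0$ the number of those which are selected. Applying \eqref{eq:R} to these $p_0$ coordinates, we see that
\begin{equation}\label{eq:null}
\text{at least $p_0V_0/2$ false discoveries involve only zeros of $\beta$.}
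\end{equation}

\noindent\emph{Step 1: the term $K_1$.} Let $s$ attain the maximum defining $K_1$. Divide $[s]$ into blocks according to the value of $\lfloor\lambda_a\rfloor$, and let $f_l$ be their sizes. Then
\[
K_1s\le\sum_lf_l(f_{l-1}+f_l+f_{l+1})\le3\sum_lf_l^2 .
\]
Let $\beta$ vanish outside $[s]$ and take a single large value on each block, decreasing from one block to the next. By Lemma~\ref{lem:level}, $y_i-b_i$ lies between the extreme weights of the block of $i$. So for $i,j$ in one block, $b_i=b_j$ implies $|Z_i-Z_j|<1$.

Let $V_1$ be the number of pairs $i<j$ in a common block with $|Z_i-Z_j|\ge1$. Each gives a false discovery. As $\P(|Z_1-Z_2|\ge1)>0.4$, we have $\E V_1\ge0.2s(K_1/3-1)$.

We claim that $\FDP\ge V_1/(2ps)$. For $s\ge p/2$ this follows from $R(b)\le p^2$. For $s<p/2$ we have $V_1\le ps/4$, and \eqref{eq:R} and \eqref{eq:null} give
\[
\FDP\ge\frac{V_1+pV_0/4}{2p(s+V_0)}\ge\frac{V_1}{2ps}.
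\]
Therefore $q^*\ge(K_1-3)/(30p)$.

\smallskip\noindent\emph{Step 2: weights below the noise level.} Suppose that $\lambda_r<\psi(p/r)-C_0-1$ for some $r$. Since $\lambda_r\ge0$ and $\psi(3)<2$, we have $r\le p/3$. Let $\beta$ have $r$ large entries and $p_0=p-r\ge 2p/3$ zeros. By Lemma~\ref{lem:noise}(c) and $\psi(3/2)<1$, with probability at least $3/4$ at least $r$ zeros have $y_i>\lambda_r$. They are selected by \eqref{eq:sel}, because $\hs\ge r$. Then $\FDP\ge(pV_0/3)/(4pV_0)=1/12$. So $q^*\ge1/16$, which is enough because $K(\lambda)\le p$. We may thus assume
\begin{equation}\label{eq:floor}
\lambda_r\ge\psi(p/r)-C_0-1\quad\text{for all }r\le p.
\end{equation}

\noindent\emph{Step 3: the term $K_2$.} Let $C_1$ be a large absolute constant, fixed below. If $K_2\le C_1K_1$, Step 1 completes the proof. Otherwise put $m=K_2$ and choose $r\le m/2$ with $G_\lambda(r,m)<\psi(m/r)$. Lemma~\ref{lem:weights}(a) gives $\psi(m/r)>C_1/24-1/2$, so $m\ge100r$ when $C_1$ is large. Put $h=\lfloor m/8\rfloor$. Then $h\ge m/9$, $h\ge2r$ and $r+h\le m/4$.

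Let $\beta$ consist of $r$ large entries, then a cluster of $h$ entries equal to
\[
a=\bar\lambda_{r,m}+C_0+3,
\]
and then zeros. We have $\psi(h/r)\ge\psi(m/r)-3$. By Lemma~\ref{lem:noise}(c), with probability at least $3/4$ at least $r$ members of the cluster satisfy $y_i>\bar\lambda_{r,m}+\psi(m/r)>\lambda_r$. In that case $\hs\ge2r$. By Markov's inequality, $W=W(Z)\le C_2$ with probability at least $3/4$, for an absolute $C_2$. On the intersection of these events we distinguish three cases.

If $\hs>m/2$, then $V_0\ge\hs/2$. Since $p_0\ge p/2$, \eqref{eq:null} gives $\FDP\ge1/16$.

Suppose that $\hs\le m/2$ and that fewer than $h/2$ members of the cluster are selected. Take a selected $i>r$ and an unselected member $j$ of the cluster. The discovery $\sign(b_i)b_i-b_j>0$ is false. There are $\hs-r\ge\hs/2$ choices of $i$, so
\[
\FDP\ge\frac{(\hs/2)(h/2)}{2p\hs}\ge\frac m{72p}.
\]

Finally, suppose that $\hs\le m/2$ and that at least $h/2$ members are selected. We show that this is impossible. The set $B=\hS\setminus[r]$ has at least $m/18$ elements. By \eqref{eq:floor}, $a\ge\lambda_m+C_0+3\ge\psi(p/m)$. Apply \eqref{eq:W} to $[m]$ and to the selected zeros, if there are any:
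\[
\sum_{i\in B}(|y_i|-a)\le mW+V_0\big(\psi(p/V_0)+W-a\big)\le mW+V_0\big(\psi(m/V_0)+W\big)\le3mW.
\]
Hence $\av_B|y|\le\bar\lambda_{r,m}+C_0+3+54C_2$. On the other hand, \eqref{eq:sel} and Lemma~\ref{lem:weights}(a) give
\[
\av_B|y|>\bar\lambda_{r,\hs}\ge\bar\lambda_{r,\lceil m/2\rceil}\ge\bar\lambda_{r,m}+C_1/24-1/2 .
\]
Since $C_0$ and $C_2$ do not depend on $C_1$, this is a contradiction for large $C_1$.

Thus $q^*\ge m/(144p)=K(\lambda)/(144p)$, and the proof is complete.
\end{proof}

\begin{corollary}\label{cor:nec}
\begin{enumerate}[label=(\alph*)]
\item As $p\to\infty$, $\sup_\beta\FDR(\lambda,\beta)\to0$ if and only if $K(\lambda)=o(p)$.
\item There is an absolute $q_0>0$ with the following property. If $1/p\le q\le q_0$ and $\FDR(\lambda,\beta)\le q$ for all $\beta$, then
\[
\lambda_i\ge\sqrt{2\log(p/i)}+c/q\quad\text{for all }i\le p/4.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
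Part (a) is immediate. In (b) the theorem gives $\kappa:=400K(\lambda)\le Cqp$, and $Cqp\le p$ for small $q_0$. By Lemma~\ref{lem:weights}(b), $\lambda_i\ge G_\lambda(i,p)\ge\psi(p/i)+p/\kappa$.
\end{proof}

\begin{example}
LASSO has $K(\lambda)=p$. The BH weights satisfy $\lambda_{\lceil p/2\rceil}-\lambda_p\le1$, so $K(\lambda)\ge p/4$. For large $p$ their worst-case pattern FDR therefore exceeds a positive absolute constant, whatever the nominal level. For OSCAR with step $w\in(0,1]$ we have $G_\lambda(r,m)=w(m-r+1)/2$, so $K(\lambda)$ is of order $\min\{p,w^{-1}\sqrt{\log(e/w)}\}$. At a fixed small level $q$, OSCAR thus needs $\lambda_1-\lambda_p$ of order $q^{-1}\sqrt{\log p}$.
\end{example}

\subsection{Optimal tuning vectors}
For $A\ge5$ put $k=p/A$ and
\begin{equation}\label{eq:lamA}
\lambda^A_i=\psi(k/i)+A\,(2-i/p),\qquad i=1,\dots,p.
\end{equation}
Since $A\ge\psi(eA)+2$ and $A/2\ge\psi(A)$, these weights satisfy
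\begin{equation}\label{eq:sand}
\max\{\psi(ep/i)+2,\ \psi(p/i)+A/2\}\le\lambda_i^A\le\psi(p/i)+2A .
\end{equation}
Using $h!\ge(h/e)^h$ we also get, for $\lambda=\lambda^A$,
\begin{equation}\label{eq:mean}
\bar\lambda_{0,h}\le\Big(\frac1h\sum_{i\le h}\lambda_i^2\Big)^{1/2}\le\psi(ep/h)+2A .
\end{equation}

\begin{theorem}\label{thm:opt}
Let $b$ be the SLOPE estimator with the weights $\lambda^A$, where $p\ge1$ and $A\ge5$ are arbitrary.
\begin{enumerate}[label=(\alph*)]
\item For every $\beta$ we have $\FDR(\lambda^A,\beta)\le C/A$. The expected proportion of selected indices with $b_i\beta_i\le0$ is also at most $C/A$. Both bounds hold for every sub-Gaussian noise vector $Z$.
\item If $\beta$ has at most $s$ nonzero entries, $1\le s\le p$, then
\[
\E\|b-\beta\|_2^2\le s\big(\sqrt{2\log(ep/s)}+2A\big)^2+13s .
\]
\item Suppose that $\beta$ has exactly $s\ge1$ nonzero entries, all at least $\psi(p/s)+4A$ in absolute value, and that distinct absolute values differ by at least $4A$. Among the contrasts with $\alpha(\beta)\ne0$, the expected proportion with $\sign\alpha(b)\ne\sign\alpha(\beta)$ is at most $12/A$.
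\end{enumerate}
\end{theorem}

The choice $A=C/q$ gives the level $q$. By \eqref{eq:sand} it matches Corollary~\ref{cor:nec}(b) up to the constant in front of $1/q$. If $s/p\to0$ and $A=o(\sqrt{\log(p/s)})$, the bound in (b) is $(2+o(1))s\log(p/s)$. This is the minimax risk \cite{dj,su}. So a single SLOPE estimator is sharply minimax and controls the FDR of both its support and its pattern.

\begin{proof}
Write $\lambda=\lambda^A$.

(a) The vector $\lambda^\pm$ is $k$-steep. Repeat the proof of the upper bound in Theorem~\ref{thm:main} with Proposition~\ref{prop:count}(b). This gives $\FDP\le CW(Z^\pm)/A$.

Suppose that $B=\{i\in\hS:b_i\beta_i\le0\}$ is nonempty. On $B$ we have $|Z_i|\ge|y_i|>\lambda_{\hs}\ge\psi(p/\hs)+A/2$. By \eqref{eq:W}, $A/2\le\psi(\hs/|B|)+W(Z)$. Multiplying by $|B|/\hs$ gives $|B|/\hs\le2(1+W(Z))/A$. Both claims now follow from Lemma~\ref{lem:noise}(a).

(b) We use the standard subgradient bound, cf.\ \cite{oymak,su}. The proximal map is nonexpansive and sends $\beta+v$ to $\beta$ when $v\in\partial J_\lambda(\beta)$. So $\|b-\beta\|_2\le\|Z-v\|_2$ for every such $v$.

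Let $\xi_1\ge\xi_2\ge\dots$ be the ordered values of $|Z_j|$, $j>s$. Take $v_j=\lambda_j$ for $j\le s$, and $v_j=\sign(Z_j)\min\{\xi_i,\lambda_{s+i}\}$ at the position $j$ of $\xi_i$. This is a subgradient, so
\[
\E\|b-\beta\|_2^2\le s+\sum_{j\le s}\lambda_j^2+\sum_{i\le p-s}\E(\xi_i-\lambda_{s+i})_+^2 .
\]
Put $\tau_i=\psi(ep/i)\ge\sqrt2$. A union bound gives, for $t>0$,
\[
\P(\xi_i>\tau_i+t)\le(ep/i)^ie^{-i(\tau_i+t)^2/2}\le e^{-i\tau_it}.
\]
Hence $\E(\xi_i-\tau_i)_+^2\le i^{-2}$. By \eqref{eq:sand}, $\tau_i-\lambda_{s+i}\le\psi(1+s/i)-2$, which is negative for $i\ge s$. Also $\sum_{i<s}\psi(2s/i)^2\le4s$. The last sum in the risk bound is thus at most $4+8s$, and \eqref{eq:mean} gives (b).

(c) Call $i$ regular if $|Z_i|\le A/2$. An index is irregular with probability at most $2/A$. So with probability at least $1-4/A$, at least $h=\lceil s/2\rceil$ indices in $[s]$ are regular. We work on this event.

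By \eqref{eq:mean}, $\bar\lambda_{0,h}\le\psi(p/s)+2+2A$. Hence \eqref{eq:rule} shows that every regular $i\le s$ is selected, with the correct sign. No regular $j>s$ is selected, because $\lambda_p=A$.

Call a selected $i$ exceptional if $|y_i|-|b_i|\ge3A$. If there are $d$ such indices, Lemma~\ref{lem:level} gives $3Ad\le\lambda_1+\dots+\lambda_d\le2Ad+2k$, so $d\le k$. If $i,j\le s$ are regular, $i$ is not exceptional and $\beta_i>\beta_j$, then $b_i>y_i-3A\ge y_j\ge b_j$.

So a contrast with $\alpha(\beta)\ne0$ can get a wrong sign in only two ways. It may involve an irregular index, which has probability at most $4/A$. Or it may involve two indices from $[s]$, one of them exceptional. There are at most $2ks\le4R(\beta)/A$ such contrasts. Adding the three terms $4/A$ proves (c).
\end{proof}

\begin{remark}
Part (a) applies to every design of rank $p$. Let $y$ be the least squares estimator in units of $\sigma\|(X'X)^{-1}\|^{1/2}$, where $\|\cdot\|$ is the operator norm. Its error is sub-Gaussian, and $b$ in \eqref{eq:model} is then a two-step estimator of the type studied in \cite{gauge,unveil}. Its pattern FDR is at most $C/A$, with no irrepresentability or separation condition.
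\end{remark}

\section{Asymptotic properties of the pattern}\label{sec:asym}
\subsection{Almost full pattern recovery}
For $\beta\ne0$ and an estimate $v$ define the relative pattern error
\[
\err(v,\beta)=\min\Big\{1,\ \frac{\#\{\alpha:\sign\alpha(v)\ne\sign\alpha(\beta)\}}{R(\beta)}\Big\}.
\]
For $\Delta\ge0$ let $\Theta(s,\Delta)$ consist of the vectors with exactly $s$ nonzero entries, all at least $\psi(p/s)+\Delta$ in absolute value, whose distinct absolute values differ by at least $\Delta$.

\begin{theorem}\label{thm:almost}
Let $p\to\infty$, and let $s$ and $\Delta$ depend on $p$, with $1\le s\le p/3$. An estimator $v$ with $\sup_{\beta\in\Theta(s,\Delta)}\E\err(v,\beta)\to0$ exists if and only if $\Delta\to\infty$. In that case SLOPE with the weights $\lambda^A$ is such an estimator whenever $A\to\infty$ and $A\le\Delta/4$.
\end{theorem}

The weights use neither $s$ nor the number or sizes of the clusters. The bound on the nonzero entries agrees with the threshold for almost full recovery of the support alone \cite{hamming}.

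\begin{proof}
Since $R(b)\le V+R(\beta)$, we have $\min\{1,V/R(\beta)\}\le2\,\FDP$. Parts (a) and (c) of Theorem~\ref{thm:opt} now give $\E\err(b,\beta)\le C/A$.

For the converse we use the usual block prior. Take $s$ disjoint blocks of $m=\lfloor p/s\rfloor\ge3$ indices. Independently in each block, put the value $\psi(p/s)+\Delta$ at one uniform position. All other entries are zero. The most probable position given $y$ is that of the largest observation in the block. By Lemma~\ref{lem:noise}(c) and $p/s\le2(m-1)$, even this guess is wrong with probability at least $\eta=\frac34\Phi(-\Delta-C_0-2)$. So for any estimator $v$, the expected fraction of blocks containing an index with $\sign v_i\ne\sign\beta_i$ is at least $\eta$.

For such an $i$ and any $j\ne i$ with $\beta_j=0$, one of the contrasts $v_i\pm v_j$ has a wrong sign. There are at least $p/3$ such $j$, and each contrast is counted at most twice. By \eqref{eq:R}, the Bayes risk is at least $\eta/12$. This is bounded away from zero along any subsequence on which $\Delta$ is bounded.
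\end{proof}

\subsection{Clusters of a sparse signal}
If $s$ is much smaller than $p$, most discoveries compare a selected coefficient with an unselected one. One may then also want a guarantee for the comparisons inside the support alone. The next result shows that moderate weights cannot give it, however strong the signal is.

\begin{proposition}\label{prop:shatter}
For all large $p$ and every $\lambda$ there is $s\in[p^{1/3},p^{2/3}]$ with the following property. Let $\beta_1=\dots=\beta_s=a$, and let the other entries vanish. As $a\to\infty$, the expected proportion of pairs $i<j\le s$ with $b_i=b_j$ has upper limit at most $6\sqrt{\lambda_1/\log p}$.
\end{proposition}

\begin{proof}
We have $\bar\lambda_{0,s}-\lambda_s=(s-1)(\bar\lambda_{0,s-1}-\bar\lambda_{0,s})$, so
\[
\sum_{s=2}^p\frac{\bar\lambda_{0,s}-\lambda_s}{s-1}\le\lambda_1 .
\]
Hence some $s$ in the stated range satisfies $\bar\lambda_{0,s}-\lambda_s\le\eta:=4\lambda_1/\log p$.

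With probability tending to one, $[s]$ is a level set of $b^\pm$. By Lemma~\ref{lem:level}, the numbers $y_i-b_i-\lambda_s$, $i\le s$, are then nonnegative, with average at most $\eta$. At most $\sqrt\eta\,s$ of them exceed $\sqrt\eta$. For two of the other indices, $b_i=b_j$ implies $|Z_i-Z_j|\le\sqrt\eta$, which has probability at most $\sqrt\eta$. The upper limit is therefore at most $3\sqrt\eta$.
\end{proof}

When $\beta$ has a single nonzero entry which tends to infinity, $b_1=y_1-\lambda_1$ with probability tending to one. So the worst-case risk for $s=1$ is at least $\lambda_1^2$. Any weights attaining the minimax rate for all sparsities thus have $\lambda_1=O(\sqrt{\log p})$, and they split almost every pair of some true cluster.

\section{Applications to clustering and signal denoising}\label{sec:appl}
The obstacle in Proposition~\ref{prop:shatter} is that one tuning vector must serve all support sizes. We avoid it by choosing new weights once the size of the selection is known, much as the relaxed LASSO \cite{relaxed} separates selection from shrinkage. Both runs use the same data.

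\begin{definition}[Two-run SLOPE]
First compute $b$ with any deterministic weights $\lambda$. Put $N=\hs$, $\omega=\sign b$ and $x=(|y_i|)_{i\in\hS}$. If $N\ge1$, fix $A\ge5$, put $k=N/A$ and compute $u=\prox_\mu(x)$ with
\[
\mu_a=\psi\Big(\frac ka\Big)-\psi\Big(\frac k{N+1-a}\Big)+\frac{N+1-2a}{2k},\qquad a=1,\dots,N.
\]
The estimated clusters are the maximal subsets of $\hS$ on which $u$ is constant. A pair $(i,j)$ with $u_i>u_j$ is a \emph{split}. It is false if $\omega_i\beta_i\le\omega_j\beta_j$.
\end{definition}

Let $R_2$ and $V_2$ be the numbers of splits and false splits, and $\FDP_2=V_2/\max\{R_2,1\}$. Only comparisons between selected coefficients enter this ratio. In particular, if the selected coefficients form one true cluster and have correct signs, a single split gives $\FDP_2=1$.

\begin{theorem}\label{thm:two}
For every $p$, $\beta$, $\lambda$ and $A\ge5$,
\[
\E\,[\,\FDP_2\mid\omega\,]\le C/A .
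\]
\end{theorem}

\begin{proof}
We condition on the selected signs, as in \cite{lee}. Fix a value of $\omega$, with support $S$ of size $N\ge1$. The support criterion of \cite[Section 3]{source} states that $\hS=S$ if and only if all the inequalities \eqref{eq:sel} hold with $S$ and $N$ in place of $\hS$ and $\hs$. The inequalities for $S^c$ involve coordinates independent of those in $S$. So, conditionally on $\omega$, the vector $x=(\omega_iy_i)_{i\in S}$ has the law $N(\vartheta,I_N)$, $\vartheta_i=\omega_i\beta_i$, conditioned on
\[
\Omega=\{x:\av_Bx>\bar\lambda_{N-|B|,N}\text{ for all nonempty }B\subset S\}.
\]
This set is convex and invariant under permutations.

Let $\theta=\E[x\mid\omega]$. Selection may move $\theta$ far from $\vartheta$, but we need only two of its properties.

First, $x-\theta$ is conditionally sub-Gaussian. The Hessian of $v\mapsto\log\E[e^{v'x}\mid\omega]$ is the covariance of $N(\vartheta+v,I_N)$ conditioned on $\Omega$. By the Brascamp--Lieb inequality \cite{bl}, a Gaussian law with covariance $I_N$, conditioned on a convex set, has covariance at most $I_N$. Taylor's formula gives the claim.

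Second, $\vartheta_i\le\vartheta_j$ implies $\theta_i\le\theta_j$. At a point of $\Omega$ with $x_i>x_j$, exchanging these two coordinates multiplies the density by $e^{(\vartheta_j-\vartheta_i)(x_i-x_j)}\ge1$. So $\E[x_i-x_j\mid\omega]\le0$.

Thus every false split is a false pair with respect to $\theta$. Relabel $S$ so that $\theta$ is nonincreasing. Let $\rho$ be the maximum of $\min\{|L|,N-|L|\}$ over the level sets $L$ of $u$. If $\rho=0$ there are no splits. Otherwise $R_2\ge\rho N/2$.

For every split $(i,j)$, either $i$ lies in a level set of $u$ with at most $\rho$ elements, or $j$ lies in such a level set of $-u$. The vector $\mu$ is $k$-steep. It also satisfies $\mu_{N+1-a}=-\mu_a$, so $-u=\prox_\mu(-x)$. Apply Proposition~\ref{prop:count}(b) to the largest such level set of $u$, and to that of $-u$ with the indices reversed. We obtain $V_2\le Ck\rho(W+W')$, where $W$ and $W'$ are the values of $W(\cdot)$ at $x-\theta$ and at its reversal. Hence $\FDP_2\le C(W+W')/A$, and Lemma~\ref{lem:noise}(a) completes the proof.
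\end{proof}

The proof also applies with no first run, to $x\sim N(\vartheta,I_N)$. It then gives an ordered partition of $N$ normal means which controls the directional FDR of all pairwise comparisons.

We now debias by least squares on the estimated clusters, as proposed in \cite{source}. In the orthogonal design this gives $\tilde b_i=0$ for $i\notin\hS$, and $\tilde b_i=\omega_i\av_{D}|y|$ for $i$ in an estimated cluster $D$.

\begin{theorem}\label{thm:denoise}
Fix $\delta>0$. Let $s\to\infty$, $p/s\to\infty$, $A\to\infty$ and $A=o(\sqrt{\log(p/s)})$. Suppose that $\beta$ has support $S$ of size $s$, and that $|\beta_i|\ge(1+\delta)\sqrt{2\log(p/s)}$ on $S$. Suppose also that $|\beta_i|$ takes $g=o(\min\{A,s\})$ distinct values on $S$, which differ by at least $4A$. Use $\lambda^A$ in the first run and the same $A$ in the second. Then:
\begin{enumerate}[label=(\alph*)]
\item for all but $o_P(s^2)$ pairs $i,j\in S$, both indices are selected with correct signs, and $\sign(u_i-u_j)=\sign(|\beta_i|-|\beta_j|)$;
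\item $\|\tilde b-\beta\|_2^2=o_P(s)$.
\end{enumerate}
\end{theorem}

For comparison, every coordinate of debiased LASSO equals $0$ or $y_i$. The same is true for least squares on the true support. Any such estimator has squared error at least $\sum_{i\in S}\min\{Z_i^2,\beta_i^2\}=(1-o_P(1))s$. For bounded $g$, the theorem allows the gaps between clusters to grow arbitrarily slowly.

\begin{proof}
Put $t=\psi(p/s)$ and assume $\beta\ge0$. We write $Z_B$ for the restriction of $Z$ to $B$, and $Z(B)=\sum_{i\in B}Z_i$.

\smallskip\noindent\emph{The first run.} Let $F_1=\{i\in S:b_i\le0\}$ and $F_0=\hS\setminus S$. By \eqref{eq:mean}, $\bar\lambda_{0,\lceil s/2\rceil}\le(1+o(1))t$. So by \eqref{eq:rule}, with probability tending to one every $i$ with $y_i>(1+\delta/2)t$ is selected. Each $i\in F_1$ then has $|Z_i|\ge c_\delta\beta_i\ge c_\delta t$, where $c_\delta=\delta/(2+2\delta)$. Since $\E[Z_1^2;|Z_1|\ge c_\delta t]\to0$, we get
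\[
|F_1|+\sum_{i\in F_1}\beta_i^2=o_P(s).
\]
By Theorem~\ref{thm:opt}(a), $N\le2s$ with probability tending to one. In that case \eqref{eq:sel} and \eqref{eq:sand} give $|Z_i|>t+2$ on $F_0$. Moreover $p\,\E[Z_1^2;|Z_1|>t+2]\le Cs(t+2)e^{-2t}$. Hence $\|Z_{F_0}\|_2^2=o_P(s)$.

On $\hS$ write $x=\vartheta+\zeta$, with $\vartheta_i=\omega_i\beta_i$ and $\zeta_i=\omega_iZ_i$. Let $P$ be the projection which averages over the estimated clusters. Then
\[
\|\tilde b-\beta\|_2^2=\|\vartheta-P\vartheta\|_2^2+\|P\zeta\|_2^2+o_P(s).
\]

\noindent\emph{False merges.} Let $\pi=x-u$ and $\xi=\vartheta-u=\pi-\zeta$. For large $p$, distinct values of $\vartheta$ differ by at least $4A$. If $u_i=u_j$ and $\vartheta_i\ne\vartheta_j$, then $\vartheta_i-\vartheta_j=\xi_i-\xi_j$, so
\[
\max\{|\xi_i|,|\xi_j|\}\ge|\vartheta_i-\vartheta_j|/2\ge2A .
\]
Put $\Sigma=\sum_i\xi_i^2\,\mathbf 1\{|\xi_i|\ge2A\}$. Summing over the estimated clusters $D$, we obtain
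\[
\|\vartheta-P\vartheta\|_2^2=\sum_D\frac1{2|D|}\sum_{i,j\in D}(\vartheta_i-\vartheta_j)^2\le4\Sigma .
\]
If $|\xi_i|\ge2A$, then $|\xi_i|\le4(|\pi_i|-A/2)_++4(|Z_i|-A)_+$. By Lemma~\ref{lem:level} and convexity,
\[
\sum_i(|\pi_i|-A/2)_+^2\le\sum_a(|\mu_a|-A/2)_+^2\le2\sum_a\psi(k/a)^2\le4N/A .
\]
Also $\sum_{i\in\hS}(|Z_i|-A)_+^2\le\sum_{i\in S}(|Z_i|-A)_+^2+\|Z_{F_0}\|_2^2=o_P(s)$. Therefore $\Sigma=o_P(s)$. In particular only $o_P(s)$ indices have $|\xi_i|\ge2A$, so only $o_P(s^2)$ pairs are wrongly merged. Theorem~\ref{thm:two} gives $V_2=O_P(s^2/A)$. This proves (a).

\smallskip\noindent\emph{The variance term.} For a true cluster $T\subset S$, let $T'$ be a largest intersection of $T\setminus F_1$ with an estimated cluster. Put $d_T=|T\setminus F_1|-|T'|$. At least $d_T^2/2$ false splits lie inside $T$. So by the Cauchy--Schwarz inequality, $\sum_Td_T\le\sqrt{2gV_2}=o_P(s)$.

Discard those $T'$ which have fewer than $|T|/2$ elements, and let $E$ be the part of $S$ outside the remaining sets $T'$. Then $|E|\le2(|F_1|+\sum_Td_T)=o_P(s)$. For each fixed $M$,
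\[
\|Z_E\|_2^2\le M^2|E|+\sum_{i\in S}Z_i^2\,\mathbf 1\{|Z_i|>M\}.
\]
Letting $M\to\infty$ shows that $\|Z_E\|_2^2=o_P(s)$.

Each remaining $T'$ lies in one estimated cluster, and $\zeta=Z$ on it. Hence
\[
\|P\zeta\|_2\le\Big(\sum_{T'}\frac{Z(T')^2}{|T'|}\Big)^{1/2}+\|Z_{E\cup F_0}\|_2 .
\]
Since $Z(T')=Z(T)-Z(T\setminus T')$ and $|T'|\ge|T|/2$,
\[
\sum_{T'}\frac{Z(T')^2}{|T'|}\le4\sum_T\frac{Z(T)^2}{|T|}+4\|Z_E\|_2^2 .
\]
The first term on the right has expectation $4g=o(s)$. This proves (b).
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
The penalty is the support function of the convex hull $\Pi$ of the permutations of $\mu$. The optimality conditions are therefore $\pi\in\Pi$ and $\pi'u=\sum_a\mu_au_{(a)}$. The first gives $\sum_{i\in B}\pi_i\le\mu_1+\dots+\mu_{|B|}$ for all $B$, with equality for $B=[N]$. Summation by parts in the second forces equality for every level set. Applying the inequality to $L\setminus B$ and to $L\cup B'$ gives the bounds for $\pi$. Then \eqref{eq:cut} follows from $x=u+\pi$.

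For $x=y^\pm$ and $\mu=\lambda^\pm$, the objective is invariant under reversing $v$ and changing its sign. Its unique minimizer is thus of the form $w^\pm$. At $w^\pm$ the objective is twice the SLOPE objective at $w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
(a) Let $1\le h\le m-m'$. The weights $\mu_{m'},\dots,\mu_{m'+h}$ lie in at most $1+\mu_{m'}-\mu_{m'+h}$ disjoint intervals of length one. Count the pairs in a common interval and use the Cauchy--Schwarz inequality:
\[
(h+1)^2\le K_1(\mu)\,m\,(1+\mu_{m'}-\mu_{m'+h}).
\]
We have $\sum_{h=1}^{m-m'}(h+1)^2\ge(m-m'+1)^3/3\ge m^3/24$. Consequently
\[
\frac1m\sum_{a=m'+1}^m(\mu_{m'}-\mu_a)\ge\frac m{24K_1(\mu)}-\frac12 .
\]
The left side is at most $G_\mu(r,m)$ for $r\le m'$. For $r<m'$ it is also at most
\[
\frac1{m-r}\sum_{a=m'+1}^m(\bar\mu_{r,m'}-\mu_a)=\bar\mu_{r,m'}-\bar\mu_{r,m}.
\]

(b) The first claim follows from $|\lambda_a-\lambda_{a'}|\le\lambda_a+\lambda_{a'}$. Put $K=K(\lambda)$ and $\mu=\lambda^\pm$, and let $\max\{4s,400K\}\le m\le2p$. Then $2s\le m'\le p$ and $m'>K_2(\lambda)$. So $G_\mu(s,m')\ge\psi(m'/s)\ge\psi(m/s)-\psi(2)$. By (a),
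\[
G_\mu(s,m)\ge\psi(m/s)-\psi(2)+\frac m{96K}-\frac12\ge\psi(m/s)+\frac m{400K}.
\]

(c) Let $m\ge4s$ and $t=m/k\ge10$. Steepness gives
\[
G_\mu(s,m)\ge\psi(k/s)-\frac{k\sqrt{\pi/2}}{m-s}+\frac{m-s}{2k}\ge\psi(k/s)-\frac{1.7}t+\frac{3t}8 .
\]
For $t\ge10$ we have $3t/8-1.7/t\ge\psi(t)+t/10$. Finally, $\psi(k/s)+\psi(t)\ge\psi(m/s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
(a) Let $t\ge4$. If $W(Z)>t$, then for some $h\ge1$ and $j\ge0$ there is $B\subset[2^{j+1}h]$ with $|B|=h$ and $\av_B|Z|>\psi(2^j)+t$. Take a union bound over $B$ and over the signs of its coordinates. For given $h$ and $j$ the probability is at most
\[
2^h(2^{j+1}e)^he^{-h(\psi(2^j)+t)^2/2}\le e^{-ht^2/4}e^{-4\psi(2^j)}.
\]
Summing over $h$ and $j$ gives $\P(W(Z)>t)\le Ce^{-t^2/4}$.

For the doubled vector only the case $m>p$ is new. Split $B\subset[m]$ into its parts $B_1,B_2$ in the two halves of $[2p]$. A nonempty part $B_l$ contributes at most
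\[
|B_l|\big(\psi(m/|B|)+\psi(|B|/|B_l|)+W(Z)\big)
\]
to $\sum_{i\in B}|Z^\pm_i|$. Since $|B_l|\psi(|B|/|B_l|)\le|B|$, we get $W(Z^\pm)\le W(Z)+2$.

(b) Each $|Z_i|$ occurs at most twice in an interval of $Z^\pm$, and $\E e^{|Z_1|}\le2\sqrt e$. By the exponential Markov inequality, an interval of length $h$ is noisy with probability at most $e^{-2h}(2\sqrt e)^{h/2}\le e^{-h}$. The expected total number of noisy intervals is thus at most $Cp$. This bounds the part of the maximum with $m>p$.

For $m\le p$, extend $Z$ to an infinite i.i.d.\ sequence. Let $h_i$ be the number of its noisy intervals starting at $i$. The sequence $(h_i)$ is stationary, and $\P(h_1\ge l)\le\sum_{h\ge l}e^{-h}$. The dominated ergodic theorem \cite[Chapter 1]{krengel} gives
\[
\Big\|\sup_m\frac1m\sum_{i\le m}h_i\Big\|_{L^2}\le2\|h_1\|_{L^2}\le C .
\]

(c) We have $t\,\P(Z_1>\psi(t)-1)\to\infty$ as $t\to\infty$. So we can choose $C_0\ge1$ such that $\P(Z_1>\psi(t)-C_0)$ is at least $7/8$ for $2\le t\le16$, and at least $8/t$ for $t>16$. Take $t=h/r$. In the first case, Markov's inequality shows that more than half of the variables fail to exceed the threshold with probability at most $1/4$. In the second case, the number of exceedances is binomial with mean at least $8r$. By Chebyshev's inequality it is below $r$ with probability at most $8/49$.
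\end{proof}

\end{document}
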